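\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{The cost of restricting the parameters of ReLU networks\\ to a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nonzero parameters from $\{0,\pm\frac12,\pm1,2\}$ are needed to approximate, with error $\varepsilon$, an arbitrary ReLU network of depth $L$ with $s$ nonzero parameters in $[-1,1]$. If the input dimension and the architecture of the approximant are unrestricted, the answer has order $s(L\log(s/L)+\log(1/\varepsilon))$. Thus replacing every parameter by its binary expansion is optimal, and the counting bound is not attained. The same answer holds for a larger finite set of parameters if and only if all its elements are algebraic. We also give an explicit function of $2d$ variables that is computed with $O(d)$ real parameters. Under a suitable design it requires order $d^2$ parameters from any finite set of algebraic numbers, even for a constant mean squared error. Once the number $\pi$ is allowed, $O(d^{2-1/126})$ parameters give uniform error $2^{-d}$.
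\end{abstract}

\section{Introduction}
Networks whose parameters come from a fixed finite set are easy to store and to count, and their $l_0$ and $l_1$ parameter norms are equivalent. It is natural to ask what these advantages cost. Beknazaryan \cite{B} showed that the sparse networks with parameters in $[-1,1]$, which Schmidt-Hieber \cite{SH} built to approximate H\"older functions, can be replaced by networks with parameters $\{0,\pm\frac12,\pm1,2\}$ at the expense of at most a logarithmic factor. We ask how far this comparison extends beyond those particular networks, and whether a better choice of the finite set would improve it.

One conversion is always available: round each parameter to $b$ binary digits and replace it by a subnetwork of size $O(b)$. Conversions of this kind appear in \cite{D,OSB}. For a network of depth $L$ with $s$ nonzero parameters one can take $b$ of order $L\log(s/L)+\log(1/\varepsilon)$, which gives size $O(sb)$. The known converse results are of two types. The first type restricts the approximant: \cite{Go} treats rounding within a fixed architecture, and \cite{So} treats residual networks built from a prescribed library of steps. The second type compares an entropy with the number of available networks, and the tight entropy bounds of Ou and B\"olcskei \cite{OB} are the closest earlier work. Since a nonzero parameter also carries information through its position, this comparison gives at most $sb/\log(sb)$. For bounded depth and polynomial accuracy it therefore does not show that discretization costs more than a constant factor. It also exhibits no particular hard function, and it does not distinguish one finite set from another.

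We prove that the true order is $sb$ for the set used in \cite{B} and for every larger finite set of algebraic numbers, and that it is $o(sb)$ as soon as one transcendental number is added. For an explicit function the gap between these two cases is a power of $s$.

The lower bound descends from Morgenstern's determinant argument for linear circuits \cite{Mo}; see \cite{Ga2} for quadratic lower bounds for such circuits. That argument says that a small circuit cannot expand volume much. We use Liouville's inequality to show that it cannot contract volume much either, unless it collapses it, and we apply this to the corners of a scalar piecewise linear function that is known only approximately. Arithmetic properties of the weights were used in a different way in \cite{HHL,AHM}, to bound the depth of exact representations. The upper bounds combine the pigeonhole principle with the matrix algorithms of Lupanov \cite{Lu} and Strassen \cite{St}. The idea of evaluating a polynomial through a matrix product comes from \cite{PS,BK}, and the cost of approximating a single real number over various finite bases was studied in \cite{Ga1}.

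\textit{Notation.} Logarithms are to base $2$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $l_1$ norm, $\BB(r)$ for the closed Euclidean ball of radius $r$ about the origin, and $\|\cdot\|_\infty$ for the sup norm on the unit cube. Unless they are called absolute, the positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the finite set of parameters.

\section{Main result}
Let $\sigma(x)=\max\{0,x\}$ act coordinatewise. A network of depth $L$ computes a function
$$f=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0:[0,1]^d\to\R,\qquad T_jz=W_jz+v_j .$$
Its parameters are the entries of the $W_j$ and $v_j$, and its \emph{size} is the number of nonzero parameters. (In \cite{B} the shifts $v_j$ are replaced by a constant input, which changes minimal sizes by a bounded factor.) Let $\mathcal F(L,s)$ be the set of functions, of any number of variables, computed by networks of depth at most $L$ and size at most $s$ with parameters in $[-1,1]$.

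An \emph{alphabet} is a finite set $A\subset\R$ containing $A_0=\{0,\pm\frac12,\pm1,2\}$, and an \emph{$A$-network} is a network with parameters in $A$. Let $s_A(f,\varepsilon)$ be the least size of an $A$-network $g$, of any depth and width, with $\|f-g\|_\infty\le\varepsilon$. In this notation, Theorem 2.2 of \cite{B} gives the following.

\begin{thm}[\cite{B}]\label{old}
If $f$ belongs to the $\beta$-H\"older ball of radius $K$ on $[0,1]^d$ and $0<\varepsilon\le1/2$, then $s_{A_0}(f,\varepsilon)\le C(\beta,d,K)\,\varepsilon^{-d/\beta}\log(1/\varepsilon)$.
\end{thm}

The networks of \cite{SH} with parameters in $[-1,1]$ have size of the same order. To compare the two kinds of networks in general, put
$$S_A(L,s,\varepsilon)=\sup_{f\in\mathcal F(L,s)}s_A(f,\varepsilon),\qquad b=L\log\frac sL+\log\frac1\varepsilon .$$
A real number $\alpha$ has \emph{transcendence type at most} $\kappa\ge1$ if there is $C$ such that $|P(\alpha)|\ge2^{-Cn^\kappa}$ for every $n\geq1$ and every nonzero integer polynomial $P$ of degree at most $n$ with coefficients bounded by $2^n$ in absolute value. The numbers $\pi$ and $e$ have type at most $3$ by the transcendence measures in \cite{NW}. Almost every real number has finite type, by the Borel--Cantelli lemma.

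\begin{thm}\label{main}
Let $A$ be an alphabet, and let $L\ge1$, $s\ge24L$ and $0<\varepsilon\le1/4$.
\begin{enumerate}
\item[(i)] If all elements of $A$ are algebraic, then $c\,sb\le S_A(L,s,\varepsilon)\le C\,sb$.
\item[(ii)] If $A$ contains a transcendental number, then $S_A(L,s,\varepsilon)/(sb)\to0$ as $b\to\infty$, uniformly in $L,s,\varepsilon$.
\item[(iii)] If $A$ contains a number of finite transcendence type, then $S_A(L,s,\varepsilon)\le C\,sb/\log b$.
\end{enumerate}
\end{thm}

The networks behind Theorem \ref{old} have depth of order $\log(1/\varepsilon)$ and size polynomial in $1/\varepsilon$. By (i), a general network of that depth and size grows by a factor of order $\log^2(1/\varepsilon)$ when its parameters are restricted to $A_0$. No change of architecture and no finite set of additional algebraic parameters avoids this. A factor of order $\log(s/\varepsilon)$ is needed even for networks with one hidden layer. The hard functions have a number of variables proportional to $s$, so (i) is not a lower bound for a fixed H\"older ball.

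For $L=\lfloor s/24\rfloor$ and $\varepsilon=1/10$ we obtain
$$S_{A_0}(L,s,\varepsilon)\asymp s^2,\qquad S_{A_0\cup\{\pi\}}(L,s,\varepsilon)\asymp s^2/\log s .$$
The lower bound in the second relation follows by counting. The networks on $[0,1]$ of width $60$ with $\ell\ge60$ layers and parameters in $[-1,1]$ have $\frac15$-entropy at least $c\ell^2$ in the sup norm (\cite{OB}, Theorem 2.1). On the other hand, $A$-networks of size at most $t$ with at most $t$ inputs compute only $2^{O(t\log t)}$ functions.

For individual functions the effect of the alphabet is larger, and it persists in mean square. Let $F\ge1$ be a sufficiently large absolute constant, and let $\operatorname{clip}(u)=\sigma(u+1)-\sigma(u-1)-1$. For $d\ge2$ and $x,y\in[0,1]^d$ define
$$h_d(x,y)=2^{3d}\sum_{i=1}^d\Big|y_i-\frac12-2^{-d}x_i\Big|,\qquad f_d=\operatorname{clip}\Big(\frac{h_d-d\sqrt{2/\pi}}{F\sqrt d}\Big).$$
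Let $\mu_d$ be the following distribution on $[0,1]^{2d}$. The vector $x$ is uniform on $[0,1]^d$, and $y_i=\frac12+2^{-d}x_i+2^{-3d}\xi_i$, where $\xi$ is an independent standard Gaussian vector conditioned on $|\xi|\le2d$.

\begin{thm}\label{example}
The function $f_d$ takes values in $[-1,1]$ and belongs to $\mathcal F(Cd,Cd)$ for an absolute constant $C$. For every alphabet $A$ and all sufficiently large $d$ the following hold.
\begin{enumerate}
\item[(i)] If all elements of $A$ are algebraic, then every $A$-network $g$ of size at most $cd^2$ satisfies $\int(g-f_d)^2\,d\mu_d\ge c_0$, where $c_0>0$ is absolute. Moreover, $s_A(f_d,2^{-d})\asymp d^2$.
\item[(ii)] If $A$ contains a number of transcendence type at most $\kappa$, then there is an $A$-network $g$ of size at most $Cd^{2-1/(42\kappa)}$, with values in $[-1,1]$, such that $\|g-f_d\|_\infty\le2^{-d}$.
\end{enumerate}
\end{thm}

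We have not optimized the exponent in (ii).

\textbf{Application to nonparametric regression.} Suppose that we observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim\mu_d$ and $Y_i=f_d(X_i)+\epsilon_i$, where the $\epsilon_i$ are standard normal and independent of the $X_i$. The prediction error of an estimator is $R(\hat f,f_d)=\EX\int(\hat f-f_d)^2d\mu_d$. The regression function is itself a network of size $O(d)$. Nevertheless, by Theorem \ref{example}(i), every estimator with values in the $A_0$-networks of size at most $cd^2$ satisfies
$$R(\hat f,f_d)\ge c_0\qquad\text{for every sample size } n.$$
For comparison, let $\mathcal G$ be a finite class of functions with values in $[-1,1]$. By Lemma 4 of \cite{SH}, in the form quoted in \cite{B}, the least squares estimator over $\mathcal G$ has prediction error at most
$$4\Big[\min_{g\in\mathcal G}\int(g-f_d)^2d\mu_d+\frac{18\log\#\mathcal G+72}{n}\Big].$$
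Take for $\mathcal G$ the $(A_0\cup\{\pi\})$-networks of size at most $Cd^{2-1/126}$ with values in $[-1,1]$. Theorem \ref{example}(ii) then gives
$$R(\hat f,f_d)\le C\Big(4^{-d}+\frac{d^{2-1/126}\log d}{n}\Big).$$

\begin{remark}
The size of an $A$-network is equivalent to the $l_1$ norm of its parameters, so both theorems also hold with that norm as the measure of the approximant. The proofs of the lower bounds use the alphabet only for the weights entering hidden neurons. They remain valid with arbitrary real shifts, arbitrary real output weights and skip connections.
\end{remark}

\section{Proofs}
The function $|y-\tau x|_1$ has $d$ independent kinks that meet along the subspace $y=\tau x$. An approximating network must have many independent kinks that meet near this subspace. If $\tau$ is small, this forces the network to have either very many linear pieces or a very small nonzero minor, and with algebraic weights both require a large size. With a transcendental weight, a small network can produce a very small nonzero number by cancellation. We will use that number as the base of a positional system.

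Let $g$ be a network of size $t$ with input $(x,y)\in\R^d\times\R^d$. After repeatedly deleting the neurons with no nonzero incoming parameter, it has $n\le t$ hidden neurons. A \emph{pattern} declares each hidden neuron active or inactive. Replace $\sigma$ by the identity at the active neurons and by zero at the others. The argument of $\sigma$ at a neuron $v$ then becomes an affine form $a_v(x,y)$. The \emph{cell} of the pattern is the polyhedron on which $a_v\ge0$ for active $v$ and $a_v\le0$ for inactive $v$. The cells cover $\R^{2d}$. On each cell the $a_v$ are the true arguments of $\sigma$, and $g$ is affine.

The \emph{walls} of a pattern are the $n$ forms $a_v$ and the $2d$ forms $y_i$ and $1-y_i$. We call $(x,y)$ a \emph{$k$-corner} if some pattern has $k$ walls that vanish at $(x,y)$ and have linearly independent gradients with respect to $y$.

\begin{lemma}\label{minors}
Let $A$ consist of algebraic numbers. There is $C_1\geq1$ such that, for every $A$-network of size $t$ and every pattern, each nonzero minor of the matrix of gradients of the walls has absolute value in $[C_1^{-t},C_1^t]$.
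\end{lemma}
\begin{proof}
Let $D=[\mathbb Q(A):\mathbb Q]$, let $a\ge1$ bound all conjugates of the elements of $A$, and let $\nu$ be a positive integer such that $\nu A$ consists of algebraic integers. Consider a square matrix with determinant $\Delta\ne0$ and with $m$ nonzero entries, all in $\pm A$, of which $m_i$ lie in row $i$. Its order is at most $m$. Every conjugate of $\Delta$ is bounded by $\prod_i(am_i)\le(2a)^m$. The nonzero algebraic integer $\nu^m\Delta$ has norm of absolute value at least $1$. Hence
\begin{equation}\label{liou}
(2a\nu)^{-Dm}\le|\Delta|\le(2a)^m .
\end{equation}

The gradients of the $a_v$ are the rows of $(I-W)^{-1}W'$. Here the strictly triangular matrix $W$ contains the weights from active neurons to hidden neurons, and $W'$ contains the weights leaving the inputs. A minor of $(I-W)^{-1}W'$ has the form
$$\det\big(P(I-W)^{-1}W''\big)=\det\begin{pmatrix}I-W&W''\\-P&0\end{pmatrix},$$
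where $P$ selects rows and $W''$ consists of columns of $W'$. The last matrix has at most $t+2n\le3t$ nonzero entries, so \eqref{liou} applies. Finally, a minor that involves the walls $y_i$ or $1-y_i$ equals, up to sign, $0$, $1$, or a minor of the kind just treated.
\end{proof}

\begin{lemma}\label{corners}
Let $A$ consist of algebraic numbers and let $g$ be an $A$-network of size $t$. Let $1\le k\le d$, $0<\tau\le1$ and $y_0\in\R^d$. The set of $x\in[0,1]^d$ for which there is a $k$-corner $(x,y)$ with
$$|y-y_0-\tau x|\le\tau^2\sqrt d$$
has volume at most $C^{t+d}\tau^{k/2}$.
\end{lemma}
\begin{proof}
There are at most $2^n2^{n+2d}\le4^{t+d}$ choices of a pattern and $k$ of its walls. Fix a choice with independent $y$-gradients, and let $X$ be the corresponding set of $x$. The chosen walls vanish when $Uy=Vx+v$, where $U,V$ are $k\times d$ matrices and $U$ has rank $k$. Put
$$G=(UU^\top)^{-1/2},\qquad J=GV,\qquad E=J-\tau GU .$$
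The rows of $GU$ are orthonormal. Let $e_1\ge\dots\ge e_k$ be the singular values of $E$, and put $Q=\prod_{i\le k}\max\{1,e_i/\tau^2\}$.

If $Uy=Vx+v$, then $GU(y-y_0-\tau x)=Ex+G(v-Uy_0)$. Hence $|E(x-x')|\le2\tau^2\sqrt d$ for $x,x'\in X$, and a translate of $X$ lies in the ellipsoid $\{z:|z|^2+\tau^{-4}|Ez|^2\le5d\}$. The ball $\BB(\sqrt{5d})\subset\R^d$ has volume at most $(10\pi e)^{d/2}\le10^d$. Therefore
\begin{equation}\label{vol}
\operatorname{vol}X\le10^d\prod_{i\le k}(1+e_i^2/\tau^4)^{-1/2}\le10^d/Q .
\end{equation}

We bound $Q$ from below in two ways. Let $r=\operatorname{rank}J=\operatorname{rank}V$. On the kernel of $J^\top$, which has dimension $k-r$, we have $|E^\top u|=\tau|u|$. So at least $k-r$ of the $e_i$ are at least $\tau$, and
\begin{equation}\label{Q1}
Q\ge\tau^{-(k-r)} .
\end{equation}

Next let $\Pi_r(\cdot)$ be the product of the $r$ largest singular values, with $\Pi_0=1$. It is the operator norm of the matrix of $r\times r$ minors, and it is submultiplicative. Lemma \ref{minors} gives $\Pi_r(V)\ge C_1^{-t}$. It also gives $\Pi_r(U)\le2^dC_1^t$, because $U$ has at most $4^d$ minors. Since $V=G^{-1}J$ and $G^{-1}$ has the same singular values as $U$, we get $\Pi_r(J)\ge2^{-d}C_1^{-2t}$. The $i$th singular value of $J$ is at most $e_i+\tau\le2\tau\max\{1,e_i/\tau^2\}$. Hence
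\begin{equation}\label{Q2}
(2\tau)^rQ\ge2^{-d}C_1^{-2t}.
\end{equation}
Multiplying \eqref{Q1} and \eqref{Q2} gives $Q^2\ge4^{-d}C_1^{-2t}\tau^{-k}$. By \eqref{vol}, $\operatorname{vol}X\le20^dC_1^t\tau^{k/2}$. Summing over the choices proves the lemma.
\end{proof}

Lemma \ref{corners} suffices for the uniform norm. For the mean squared error we need two further facts: a cell without corners is long in many directions, and on such a cell $|\cdot|_1$ is far from affine.

\begin{lemma}\label{long}
Let $\CC\subset\R^d$ be defined by finitely many inequalities $a_j\ge0$ with $a_j$ affine, and let $p\in\CC$, $R>0$ and $1\le k\le d$. Suppose that there is no point of $p+\BB(R)$ at which $k$ of the $a_j$ with independent gradients vanish. Then $\CC\supset p+(H\cap\BB(R/d^2))$ for some subspace $H$ of dimension $d-k+1$.
\end{lemma}
\begin{proof}
Assume $p=0$, and put $\mathcal K=\CC\cap(-\CC)\cap\BB(R)$. Let $H'$ be any subspace of dimension $k$. By the hypothesis, every extreme point of $\CC\cap H'\cap\BB(R)$ has norm $R$. By Carath\'eodory's theorem, $0$ is a convex combination $\sum_{i=0}^k\lambda_iu_i$ of such points, and we may assume $1/(k+1)\le\lambda_0<1$. Then $-\lambda_0u_0/(1-\lambda_0)\in\CC$, so $\pm u_0/k\in\CC$. Thus $\mathcal K\cap H'$ contains a vector of length $R/k$.

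John's theorem, applied in the span of $\mathcal K$, gives a centred and possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal K\subset\sqrt d\,\mathcal E$. Let $r_1\le\dots\le r_d$ be its semiaxes. Taking for $H'$ the span of the first $k$ axes, we obtain $\sqrt d\,r_k\ge R/k$. The span $H$ of the axes $k,\dots,d$ has the required property.
\end{proof}

Let $\Gamma$ be the standard Gaussian measure on $\R^d$ and $\varphi$ the standard normal density.

\begin{lemma}\label{gauss}
There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\CC\subset\R^d$ be a closed convex set containing $p+(H\cap\BB(4d^2))$, where $|p|\le2\sqrt d$ and $\dim H\ge d/2$. Then for every affine function $a$,
$$\int_{\CC\cap\BB(2d)}(|\xi|_1-a(\xi))^2\,d\Gamma(\xi)\ge c_1d\;\Gamma\big(\CC\cap\BB(2\sqrt d)\big).$$
\end{lemma}
\begin{proof}
Let $\Omega$ and $p'$ be the projections of $\CC\cap\BB(2\sqrt d)$ and of $p$ onto $H^\perp$. Put $\lambda=1/(2d)$ and $\Omega'=(1-\lambda)\Omega+\lambda p'\subset\BB(2\sqrt d)$. By convexity, $u+\zeta\in\CC$ whenever $u\in\Omega'$, $\zeta\in H$ and $|\zeta|\le4\lambda d^2-2\sqrt d$. For $d\ge4$ this gives
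$$\Omega'+(H\cap\BB(d))\subset\CC\cap\BB(2d).$$
Since $|(1-\lambda)u+\lambda p'|^2\le|u|^2+2$, the standard Gaussian measure $\Gamma'$ on $H^\perp$ satisfies
$$\Gamma'(\Omega')\ge(1-\lambda)^de^{-1}\Gamma'(\Omega)\ge(2e)^{-1}\Gamma\big(\CC\cap\BB(2\sqrt d)\big).$$
By Fubini's theorem it now suffices to prove that, for $|u|\le2\sqrt d$ and a standard Gaussian vector $\zeta$ in $H$,
\begin{equation}\label{fibre}
\EX\big[(|u+\zeta|_1-a(u+\zeta))^2\mathbf 1_{|\zeta|\le d}\big]\ge\varphi(10)^2d/147 .
\end{equation}

Put $\psi=|\zeta|^2-\dim H$, and let $\rho_i^2\le1$ be the variance of the coordinate $\zeta_i$. If $\rho_i=0$, then $\EX[|u_i+\zeta_i|\psi]=0$. Otherwise $Z=\zeta_i/\rho_i$ is one of the coordinates of $\zeta$ in an orthonormal basis of $H$, and two integrations by parts give
$$\EX[|u_i+\zeta_i|\psi]=\EX[|u_i+\rho_iZ|(Z^2-1)]=2\rho_i\varphi(u_i/\rho_i)\ge0 .$$
Since $\sum_i\rho_i^2=\dim H\ge d/2$, at least $d/3$ indices have $\rho_i\ge1/2$. At most $d/6$ indices have $u_i^2>24$. Hence $\EX[|u+\zeta|_1\psi]\ge\varphi(10)d/6$.

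Let $\tilde\psi=(\psi-\EX[\psi\mid|\zeta|\le d])\mathbf 1_{|\zeta|\le d}$. This function of $\zeta$ is even and has mean zero, so it is orthogonal to all affine functions. Since $\mathbb P(|\zeta|>d)\le e^{-(d-\sqrt d)^2/2}$ and $\EX\psi^4=O(d^2)$, we have $\EX(\psi-\tilde\psi)^2\to0$ as $d\to\infty$, uniformly in $H$. Also $\EX|u+\zeta|_1^2\le5d^2$ and $\EX\psi^2\le2d$. For large $d$, therefore,
$$\EX[(|u+\zeta|_1-a(u+\zeta))\tilde\psi]\ge\varphi(10)d/7,\qquad\EX\tilde\psi^2\le3d .$$
The Cauchy--Schwarz inequality gives \eqref{fibre}.
\end{proof}

We turn to the constructions. Say that a real matrix $T$ has \emph{$q$-cost} $(m,\ell)$ if $T\otimes I_q$ is a product of at most $\ell$ matrices with entries in $A$ that together have at most $qm$ nonzero entries. In other words, a network without activations and with at most $\ell$ layers applies $T$ to $q$ separate input vectors, using $m$ parameters per vector. Numbers are regarded as $1\times1$ matrices. Costs add under composition, and a bound on the $1$-cost is also a bound on the $q$-cost. Carrying one variable through one layer costs $(1,1)$, and this is included in all the counts below.

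\begin{lemma}\label{convert}
(a) If $T$ has $1$-cost $(m,\ell)$, then $O(\ell)$ ReLU layers with $O(m)$ nonzero parameters from $A$ map each $z\ge0$ to a pair of nonnegative vectors whose difference is $Tz$.

(b) Let $s\ge2L$, $0<\varepsilon\le1$ and $B=\lceil5b\rceil$. Suppose that every $\theta\in[0,1]$ lies within $2^{-B}$ of a number in $[0,1]$ of $1$-cost $(m,m)$. Then $S_A(L,s,\varepsilon)\le Csm$.
\end{lemma}
\begin{proof}
(a) Store each variable as $z^+-z^-$ with $z^\pm\ge0$, and fix an integer $j\ge\max_{a\in A}|a|$. For $a\in A$,
$$a(z^+-z^-)=[(a+j)z^++jz^-]-[(a+j)z^-+jz^+].$$
Both brackets are nonnegative, and both are sums of $2j+1$ copies of $z^\pm$ with weights $a$ or $1$. Replace each linear layer by a layer that makes these copies for every nonzero entry, and a layer that adds up the brackets. All values are nonnegative, so $\sigma$ acts as the identity.

(b) Take a network in $\mathcal F(L,s)$, let $s_j$ be the number of nonzero parameters of $T_j$, and put $\Lambda_j=\prod_{i\le j}(1+s_i)$. Replace the absolute value of each nonzero parameter by its approximation. By induction on $j$, the outputs of $T_j$ are bounded by $\Lambda_j$ in both networks and differ by at most $(j+1)2^{-B}\Lambda_j$. By the inequality between arithmetic and geometric means, the final error is at most
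$$(L+1)2^{-B}\Big(1+\frac s{L+1}\Big)^{L+1}\le2^{-B}(s/L)^{5L}\le\varepsilon .$$
The modified $T_j$ is a linear function of the nonnegative vector $(1,z)$. Running its $s_j$ multiplications in parallel and adding the results with signs has $1$-cost $(O(s_jm),O(m))$. Now apply (a) to each $T_j$.
\end{proof}

The next lemma records the two classical matrix algorithms in the form we need.

\begin{lemma}\label{blocks}
Let $w=2^j$ with $j\geq1$, and let $(q,\gamma)$ be either $(1,\log w)$ or $(w,w^{1/6})$. Every $w\times w$ matrix $T$ with entries $0$ and $1$ has $q$-cost $(O(w^2/\gamma),O(\log w))$.
\end{lemma}
\begin{proof}
In the first case we follow \cite{Lu}. Split the inputs into $O(w/j)$ groups of at most $\lceil j/2\rceil$ variables. One layer with $O(w^{3/2})$ nonzero entries forms all subset sums within the groups. A second layer with $O(w^2/j)$ nonzero entries adds, for each output, one sum from each group.

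In the second case we must compute $TX$ for a $w\times w$ matrix $X$ of variables. Strassen's recursion \cite{St} forms $7^j$ linear combinations of the entries of $X$, multiplies each by a combination of the entries of $T$, and recombines the products. The first and last stages each use $j$ layers and $O(7^j)$ weights $\pm1$. Each level of the recursion adds or subtracts at most two blocks of the left factor, so the multipliers are integers of absolute value at most $2^j$. By binary expansion each has $1$-cost $(O(j),O(j))$. The total size is $O(j7^j)=O(w^{3-1/6})$.
\end{proof}

In the next two lemmas $\alpha\in A$ is transcendental, $w$ is a sufficiently large power of $2$, and $(q,\gamma)$ is either of the pairs in Lemma \ref{blocks}. In particular $\gamma\le w^{1/6}$. The implied constants do not depend on $w$.

\begin{lemma}\label{small}
There is an integer polynomial $P$ of degree less than $w^2$, with coefficients bounded by $2^{w^2}$ in absolute value, such that $\eta=P(\alpha)$ satisfies $0<\eta\le2^{-w^4/2}$ and has $q$-cost $(O(w^4/\gamma),O(w^2\log w))$.
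\end{lemma}
\begin{proof}
There are $2^{w^4}$ polynomials $Q$ of degree less than $w^2$ with integer coefficients in $[0,2^{w^2})$. Their values at $\alpha$ are distinct and lie in an interval of length $2^{O(w^2)}$. So two of the values differ by some $\eta\in(0,2^{-w^4/2}]$, and it suffices to bound the cost of each $Q(\alpha)$.

Arrange the $w^2$ binary digits of the $i$th coefficient of $Q$ in a $w\times w$ matrix $T_i$, so that
$$Q(\alpha)=u^\top\Big(\sum_{0\le i<w^2}\alpha^iT_i\Big)v,\qquad u=(2^{wl})_{0\le l<w},\quad v=(2^l)_{0\le l<w}.$$
By repeated doubling, $v$ and $u^\top$ have cost $(O(w^3),O(w^2))$. Given an input $z$, compute $vz$ and then perform the $w^2$ Horner steps $a\leftarrow\alpha a+T_i(vz)$, carrying the vectors $a$ and $vz$ along. By Lemma \ref{blocks}, one step costs $(O(w^2/\gamma+w\log w),O(\log w))$. Finally apply $u^\top$. Adding the costs proves the lemma.
\end{proof}

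\begin{lemma}\label{mult}
Let $\eta$ be as in Lemma \ref{small}, let $M=\lceil\log(1/\eta)\rceil$, and let $B\ge M^3$. Every $\theta\in[0,1]$ lies within $2^{-B}$ of a number $\theta'\in[0,1]$ of $q$-cost $(O(B/\gamma),O(B/\gamma))$.
\end{lemma}
\begin{proof}
Let $(m,\ell)$ be the bound on the cost of $\eta$ from Lemma \ref{small}. Put $K=\lceil M^{1/4}\rceil$ and $N=K^5$. We have $M\ge w^4/2$ and $\gamma\ell=O(w^3)=O(M^{3/4})$. Hence, for large $w$,
\begin{equation}\label{sizes}
m+K\ell=O(M/\gamma),\qquad N\ge M\gamma,\qquad NM\le M^3\le B .
\end{equation}

Call the numbers $\sum_{l=1}^M\omega_l2^{-l}$, $\omega_l\in\{0,1\}$, \emph{digits}. As $2^{-M}\le\eta$, every number in $[0,1]$ equals a digit plus $\eta$ times a number in $[0,1]$. Iterating, we find digits $\theta_i$ with $0\le\theta-\sum_{0\le i<I}\theta_i\eta^i\le\eta^I$ for every $I$.

We first show that a \emph{block} $\sum_{0\le i<N}\theta_i\eta^i$ with arbitrary digits has cost $(O(NM/\gamma),O(NM/\gamma))$. Write it as $u^\top Tv$, where $v=(2^{-l})_{1\le l\le M}$, $u=(\eta^i)_{0\le i<N}$, and $T$ is an $N\times M$ matrix with entries $0$ and $1$.
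\begin{itemize}
\item By repeated halving, $v$ has cost $(O(M^2),M)$.
\item Cut $T$ into $O(NM/w^2)$ square matrices of order $w$, padding with zeros. By Lemma \ref{blocks}, $T$ has cost $(O(NM/\gamma),O(\log w))$.
\item We apply $u^\top$ in five rounds $j=0,\dots,4$. Round $j$ splits the current $N/K^j$ variables into consecutive groups $(z_0,\dots,z_{K-1})$ and replaces each group by $\sum_i\eta^{iK^j}z_i$. By Horner's rule a group needs fewer than $K^{j+1}$ multiplications by $\eta$, and during each of them at most $K$ other variables are carried. The $N/K^{j+1}$ groups are treated in parallel. So each round has cost $(O(N(m+K\ell)),O(N\ell))$.
\end{itemize}
By \eqref{sizes}, all these quantities are $O(NM/\gamma)$.

Now put $J=\lceil B/(N(M-1))\rceil$ and $\theta'=\sum_{0\le i<NJ}\theta_i\eta^i$. Since $\eta\le2^{1-M}$, we have $0\le\theta-\theta'\le2^{-B}$. Write $\theta'=\sum_{0\le j<J}\Theta_j\eta^{Nj}$, where the $\Theta_j$ are blocks. Then $\theta'z$ is computed by $J$ Horner steps $a\leftarrow\eta^Na+\Theta_jz$. Each step consists of one block and $N$ multiplications by $\eta$, with a bounded number of other variables carried along. Its cost is therefore $(O(NM/\gamma),O(NM/\gamma))$. Finally, $JNM=O(B)$ by \eqref{sizes}.
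\end{proof}

\textit{Proof of Theorem \ref{main}.} (i) Multiplication by a number with $B$ binary digits is performed by $B$ steps $a\leftarrow(a+\omega z)/2$ with $\omega\in\{0,1\}$. It thus has $1$-cost $(O(B),O(B))$ over $A_0$, and the upper bound follows from Lemma \ref{convert}(b).

For the lower bound put
$$d=\Big\lfloor\frac s{12}\Big\rfloor,\qquad w=\Big\lfloor\sqrt{\frac s{2L}}\Big\rfloor,\qquad\Lambda=w^{\max\{L-2,0\}},\qquad\tau=\Big(\frac{2\varepsilon}{\Lambda\sqrt d}\Big)^{1/2},$$
and consider
$$f(x,y)=\Lambda\,|y-\tau x|_1,\qquad x,y\in[0,1]^d .$$
Since $|u|=\sigma(u)+\sigma(-u)$, the function $|y-\tau x|_1$ is computed with one hidden layer and $6d$ parameters in $[-1,1]$. If $L\ge3$, store it in a single neuron of the second layer, add $L-2$ fully connected layers of width $w$ with all weights equal to $1$, and sum the last layer. This multiplies it by $\Lambda$ and uses at most $Lw^2\le s/2$ further parameters. Hence $f\in\mathcal F(L,s)$.

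Let $g$ be an $A$-network of size $t$ with $\|f-g\|_\infty\le\varepsilon$. As $\Lambda>2\varepsilon$, $g$ depends on every $y_i$, so $t\ge d$. Fix $x\in[0,1]^d$. The cube of values of $y$ is covered by its intersections with the cells, and $g(x,\cdot)$ is affine on each of these polytopes. So its minimum over the cube is attained at a vertex $y$ of one of them, and then $(x,y)$ is a $d$-corner. Moreover,
$$\Lambda|y-\tau x|\le f(x,y)\le g(x,y)+\varepsilon\le g(x,\tau x)+\varepsilon\le2\varepsilon ,$$
that is, $|y-\tau x|\le\tau^2\sqrt d$. Since $x$ was arbitrary, Lemma \ref{corners} with $k=d$ gives $1\le C^{t+d}\tau^{d/2}\le C^{2t}\tau^{d/2}$. Therefore
$$t\ge cd\log\frac1{\tau^2}=cd\Big(\log\frac1{2\varepsilon}+\max\{L-2,0\}\log w+\frac12\log d\Big).$$
The assumptions $s\ge24L$ and $\varepsilon\le1/4$ give $d\ge cs$, $\log d\ge c\log s$, $\log w\ge c\log(s/L)$ and $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. Thus $t\ge csb$.

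(ii) Put $B=\lceil5b\rceil$, fix a large $w$, and take $(q,\gamma)=(1,\log w)$. As soon as $B\ge M^3$, Lemmas \ref{mult} and \ref{convert}(b) give
\begin{equation}\label{gain}
S_A(L,s,\varepsilon)\le Csb/\log w .
\end{equation}
Here $M$ depends only on $\alpha$ and $w$, and $C$ does not depend on $w$. Since $w$ can be arbitrarily large, (ii) follows.

(iii) If $\alpha$ has type at most $\kappa$, then the bounds on $P$ in Lemma \ref{small} imply $M\le Cw^{2\kappa}$. Let $w$ be the largest power of $2$ with
\begin{equation}\label{choice}
w\le B^{1/(7\kappa)} .
\end{equation}
For large $B$ we have $M^3\le CB^{6/7}\le B$ and $\log w\ge c\log b$, so \eqref{gain} gives the claim. For bounded $b$ it follows from the upper bound in (i) for $A_0$. \qed

\medskip
\textit{Proof of Theorem \ref{example}.} The sum in the definition of $h_d$ takes $O(d)$ parameters in $[-1,1]$. Multiplication by $2^{3d}$ takes $3d$ layers of width $2$ with all weights equal to $1$, and the constant $d$ is a sum of $d$ constant neurons. We have
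\begin{equation}\label{fd}
f_d=\operatorname{clip}(\lambda_1h_d-\lambda_2d),\qquad\lambda_1=\frac1{F\sqrt d},\quad\lambda_2=\lambda_1\sqrt{2/\pi},
\end{equation}
with $\lambda_1,\lambda_2\in[0,1]$. Hence $f_d\in\mathcal F(Cd,Cd)$, and Theorem \ref{main}(i) gives $s_{A_0}(f_d,2^{-d})=O(d^2)$.

(i) Only the mean square bound remains to be proved, because it implies $s_A(f_d,2^{-d})>cd^2$ for large $d$. Let $g$ have size $t\le cd^2$. Apply Lemma \ref{corners} with $k=\lceil d/2\rceil$, $\tau=2^{-d}$ and $y_0=(\frac12,\dots,\frac12)$. If $c$ is small and $d$ is large, the set in that lemma has volume at most $C^{t+d}2^{-d^2/4}\le1/2$. Fix $x\in[0,1]^d$ outside this set, and use the variable $\xi=2^{3d}(y-y_0-\tau x)$. Then $h_d=|\xi|_1$, and no point with $|\xi|\le2^d$ is a $k$-corner.

The sections of the cells at this $x$ cover the space of $\xi$. Two sections that overlap in positive measure coincide. Indeed, the forms $a_v(x,\cdot)$ of the two patterns agree on the overlap, hence everywhere. At a neuron where the patterns differ, the form vanishes on the overlap, hence everywhere.

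Let $\CC$ be a section containing a point $p\in\BB(2\sqrt d)$. For large $d$, Lemma \ref{long} applies with $R=2^{d-1}$, and we have $R/d^2\ge4d^2$ and $d-k+1\ge d/2$. So Lemma \ref{gauss} applies to $\CC$ and to the function $d\sqrt{2/\pi}+F\sqrt d\,g$, which is affine on $\CC$. Put $Z_d=(|\xi|_1-d\sqrt{2/\pi})/\sqrt d$. Summing over the distinct sections, we get
$$\int_{\BB(2d)}(Z_d-Fg)^2\,d\Gamma\ge c_1\Gamma(\BB(2\sqrt d))\ge\tfrac34c_1 .$$
Integration over $x$ gives $\int(Z_d-Fg)^2d\mu_d\ge3c_1/8$.

Under $\Gamma$, the variable $Z_d$ is a normalized sum of independent, identically distributed centred variables. Its fourth moment is therefore bounded by an absolute constant. Since $\Gamma(\BB(2d))\ge3/4$, also $\int Z_d^4\,d\mu_d\le C_2$ with $C_2$ absolute. The function $Ff_d$ is the truncation of $Z_d$ to $[-F,F]$, so $\int(Z_d-Ff_d)^2d\mu_d\le C_2/F^2$. Fix $F\geq1$ such that $C_2/F^2\le3c_1/32$. The triangle inequality in $L^2(\mu_d)$ then gives
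$$\int(g-f_d)^2d\mu_d\ge\frac{3c_1}{32F^2}=:c_0 .$$

(ii) Put $B=7d$, choose $w$ by \eqref{choice}, and take $(q,\gamma)=(w,w^{1/6})$. For large $d$ we have $M^3\le B$, $w\le d$ and $\gamma\ge cd^{1/(42\kappa)}$. Lemma \ref{mult} gives a number $\tau'$ within $2^{-B}$ of $2^{-d}$ whose $w$-cost is $(O(d/\gamma),O(d/\gamma))$. Split the coordinates of $x$ into $\lceil d/w\rceil$ groups of $w$, padding with zeros. By Lemma \ref{convert}(a), all products $\tau'x_i$ are computed with $O(d^2/\gamma)$ parameters and $O(d/\gamma)$ layers. Carrying $y$ through these layers takes another $O(d^2/\gamma)$ parameters.

With $O(d)$ further parameters from $A_0$ we compute $h'=2^{3d}\sum_i|y_i-\frac12-\tau'x_i|$ and then $g=\operatorname{clip}(\lambda_1'h'-\lambda_2'd)$, where $\lambda_1',\lambda_2'$ are the truncations of $\lambda_1,\lambda_2$ to $B$ binary digits. We have $h_d\le d2^{3d}$ and $|h'-h_d|\le d2^{3d-B}$. Comparison with \eqref{fd} gives $\|g-f_d\|_\infty\le3d2^{3d-B}\le2^{-d}$. The size of $g$ is $O(d^2/\gamma)=O(d^{2-1/(42\kappa)})$. \qed

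\begin{thebibliography}{99}
\bibitem{AHM} G. Averkov, C. Hojny and M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. ICLR, 2025.
\bibitem{B} A. Beknazaryan. Function approximation by deep neural networks with parameters $\{0,\pm\frac12,\pm1,2\}$. arXiv:2103.08659, 2021.
\bibitem{BK} R. P. Brent and H. T. Kung. Fast algorithms for manipulating formal power series. \emph{J. ACM} 25 (1978), 581--595.
\bibitem{D} Y. Ding, J. Liu, J. Xiong and Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. ICLR, 2019.
\bibitem{Ga1} S. B. Gashkov. The complexity of the approximate calculation of real numbers by means of schemes and formulas in various rational bases. \emph{Discrete Math. Appl.} 2 (1992), 259--283.
\bibitem{Ga2} S. B. Gashkov. Arithmetic complexity of certain linear transformations. \emph{Mat. Zametki} 97 (2015), 529--555.
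\bibitem{Go} A. Gonon, N. Brisebarre, R. Gribonval and E. Riccietti. Approximation speed of quantized vs.\ unquantized ReLU neural networks and beyond. arXiv:2205.11874, 2022.
\bibitem{HHL} C. Haase, C. Hertrich and G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. ICLR, 2023.
\bibitem{Lu} O. B. Lupanov. On rectifier and switching-and-rectifier schemes. \emph{Dokl. Akad. Nauk SSSR} 111 (1956), 1171--1174.
\bibitem{Mo} J. Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. \emph{J. ACM} 20 (1973), 305--306.
\bibitem{NW} Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. \emph{Mat. Zapiski} 2 (1996), 23--42.
\bibitem{OB} W. Ou and H. B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.
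\bibitem{OSB} W. Ou, P. Schenkel and H. B\"olcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.
\bibitem{PS} M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2 (1973), 60--66.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48 (2020), 1875--1897.
\bibitem{So} M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.
\bibitem{St} V. Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13 (1969), 354--356.
\end{thebibliography}
\end{document}
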